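# Variable transformations that preserve an elicitable functional

Claude

*Autonomous unpublished manuscript*

**Abstract**: Applying a bijection to both variables of a consistent loss function changes the elicited functional, unless the bijection is a symmetry of that functional. We study these symmetries for functionals of a $d$-dimensional variable that are continuous, return the realization when there is no uncertainty, and have a continuous strict identification function. No differentiability, convexity or equivariance under a given group is assumed. We prove three results. (a) The symmetries form a Lie group of dimension at most $d(d+1)$. (b) For $d\ge2$, the symmetries of an elicitable functional carry any pair of distinct outcomes to any other if and only if the functional is elicited by $\|g(z)-g(y)\|^p$, for some $p>1$ and some homeomorphism $g$ onto $\mathbb R^d$. For $d=1$, the asymmetric versions appear, including $g$-transformed expectiles. (c) For $d\ge2$, an elicitable functional whose group has dimension greater than $d^2$ is a $g$-transformed expectation, and this threshold is sharp. In (b) and (c), the transformation $g$ is constructed from the functional. The results therefore give a converse to the theory of transformed loss functions and an axiomatic basis for its main examples.

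**Keywords**: consistent scoring function; elicitable functional; equivariance; expectile; Lie group; quasi-arithmetic mean.

## 1. Introduction

Point predictions are trained and compared with loss functions, and the loss function determines which functional of the predictive distribution is rewarded [1]. In hydrology and other applied fields, a loss function $S(z,y)$ is often replaced by $S(g(z),g(y))$, where $z$ is the prediction, $y$ is the realization and $g$ is a bijection. Tyralis and Papacharalampous [2] identified the functional that the new loss function elicits. Their main examples are $g$-transformed expectations and $g$-transformed expectiles. They pointed to the axiomatic properties of these functionals, and to multi-dimensional variables, as directions for further work.

Their examples show a contrast. An increasing transformation has no effect on a quantile, whereas every non-affine transformation changes the mean. Two questions follow. For a general loss function, how many transformations leave the target unchanged? And when no transformation is specified in advance, what distinguishes the targets of transformed squared error and expectile loss functions from other elicitable functionals?

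We answer both questions for continuous identifiable functionals, by studying the bijections that commute with a functional. There are three contributions:

a. Rigidity (Theorem 1): The transformations that preserve the functional form a Lie group of dimension at most $d(d+1)$. Each of them is determined by its values at $d+1$ points.

b. Characterization of transformed power losses (Theorem 2): An elicitable functional treats all pairs of outcomes alike exactly when it is elicited by a power of the distance on a transformed scale. Asymmetry is possible only when $d=1$.

c. Characterization of $g$-transformed expectations (Theorem 3): For $d\ge2$, the group of an elicitable functional has dimension either $d^2+d$ or at most $d^2$. The first case occurs only for $g$-transformed expectations.

Section 2 discusses earlier work, and Section 3 sets out the definitions. The theorems are stated in Section 4. Section 5 gives consequences and examines the assumptions, and Sections 6 and 7 close the paper. Appendix A lists the published results that we use, and Appendix B contains the proofs.

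## 2. Literature review

The theory of consistent loss functions is surveyed in [1]. Transformations of the prediction go back to Osband [3], and joint transformations are treated in [2]. Osband's principle relates a loss function to an identification function ([3], [4]), and a companion result relates two identification functions [5]. We use the ideas behind both. Fissler and Ziegel [6] study loss functions that respect a given equivariance of the functional.

Most results on the group itself concern real variables. Commuting with all increasing transformations is the main axiom for quantiles [7]. Bellini and Liebrich [8] introduce the group of increasing transformations that commute with a risk measure, and compute it for Lambda-quantiles. The positively homogeneous generalized quantiles are the $L_p$-quantiles ([9], [10]), and the equality problem for scalar $\psi$-estimators is solved in [11]. In measurement theory, Narens [12] and Alper [13] showed that a transitive group of increasing bijections of the line, whose elements are determined by a fixed finite number of values, is conjugate to a group of affine maps. Our case $d=1$ is close to these results. Their methods depend on the order of the line, and Luce [14] listed geometric representations among the generalizations that measurement theory still needed.

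For $d\ge2$, a location functional that commutes with all affine maps, including singular ones, is the mean ([15], [16]). There the group and the coordinates are given in advance. Transformed means also arise from associativity in the Kolmogorov–Nagumo theorem (see [17]), and Heskes [18] characterizes transformed Bregman losses by their bias–variance decomposition. We assume no such identity.

Theorems 1 and 3 are modeled on differential geometry. The isometries of a Riemannian metric and the automorphisms of an affine connection form Lie groups ([19], [20]), and there are gaps below the maximal dimension (see [21], which builds on work of Egorov). Those arguments need a smooth structure, which a continuous functional does not supply. We replace the derivative by a matrix obtained from the identification function. We also use the classical device of producing fixed points as centers of mass of orbits. Theorem 2 uses Tits' theorem on doubly transitive groups ([22], [23]).

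## 3. Notation and theory of regular functionals

### 3.1 Regular functionals

Let $D\subseteq\mathbb R^d$ be nonempty, open and connected. Let $\mathcal F$ be the class of finitely supported probability distributions on $D$, and let $\delta_y$ be the point mass at $y$. Random variables are underlined. If $\underline y\sim F$, then $F^{(g)}$ is the distribution of $g(\underline y)$. We abbreviate $\mathbb E_F[V(z,\underline y)]$ to $V(z,F)$, and similarly for loss functions. The Euclidean norm and the corresponding matrix norm are written $\|\cdot\|$.

**Definition 1**: A functional $T:\mathcal F\to D$ is *regular* if the following conditions hold.

(R1) $T(\delta_y)=y$ for all $y\in D$.

(R2) For each $n$, $T(\sum_{i=1}^n\lambda_i\delta_{y_i})$ is jointly continuous in the weights $\lambda_i$ and the points $y_i$.

(R3) There is a continuous $V:D\times D\to\mathbb R^d$ such that $V(z,F)=0$ if and only if $z=T(F)$.■

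**Definition 2**: $T$ is *elicitable* if there is a Borel measurable, locally bounded $S:D\times D\to\mathbb R$ such that $S(T(F),F)<S(z,F)$ for all $F\in\mathcal F$ and $z\ne T(F)$. Such an $S$ is *strictly consistent* for $T$, or *elicits* $T$.■

**Running example 1.1**: Let $S$ be continuous on $\mathbb R^d\times\mathbb R^d$, strictly convex in $z$ and minimized at $z=y$, and let $\nabla_zS$ be continuous. Then $S$ elicits a regular functional, with $V=\nabla_zS$. This covers the squared error, expectile, LINEX, log-cosh and pseudo-Huber loss functions. For $p>1$, we write $T_p$ for the functional elicited by $\|z-y\|^p$. It is identified by

$$\mathbb E_F[\|\underline y-z\|^{p-2}(\underline y-z)]=0\tag{3.1}$$

where the integrand is $0$ at $y=z$. The functional $T_2$ is the mean.■

### 3.2 Transformations and symmetries

Let $g:D'\to D$ be a bijection. If $S$ elicits $T$, then the expectation of $S(g(z),g(\underline y))$ is uniquely minimized at

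$$T^g(F):=g^{-1}(T(F^{(g)}))\tag{3.2}$$

This is Remark 1 of [2], whose argument holds for any $d$. We call $T_2^g$ the $g$-transformed expectation, as in [2].

**Definition 3**: A *symmetry* of $T$ is a bijection $f:D\to D$ such that

$$T(F^{(f)})=f(T(F))\quad\forall F\in\mathcal F\tag{3.3}$$

The symmetries form a group $G(T)$.■

We do not assume that $f$ is continuous or measurable. By eq. (3.2), two bijections $g_1,g_2:D'\to D$ satisfy

$$T^{g_1}=T^{g_2}\iff g_1\circ g_2^{-1}\in G(T)\tag{3.4}$$

If $g$ is a homeomorphism, then regularity and elicitability pass from $T$ to $T^g$, and $G(T^g)=g^{-1}G(T)g$.

**Definition 4**: $T$ is *two-point homogeneous* if, for all $x\ne y$ and $x'\ne y'$ in $D$, some symmetry maps $x$ to $x'$ and $y$ to $y'$. For $d=1$, this is required only when $x<y$ and $x'<y'$.■

Informally, such a functional has no built-in reference level and no built-in size of error. For $d\ge2$, it has no preferred direction either. The property does not depend on the scale on which outcomes are recorded.

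**Running example 1.2**: A *similarity* is a map $y\mapsto cOy+b$, with $c>0$ and $O$ orthogonal. Similarities are symmetries of $T_p$, so $T_p$ is two-point homogeneous. The same holds for the geometric mean on $(0,\infty)$, which commutes with $y\mapsto cy^a$ for $a,c>0$.■

## 4. Characterizations by symmetry

### 4.1 The group of symmetries

The first theorem applies to every regular functional. For the proofs of this section, see Appendix B.

**Theorem 1**: Let $T$ be regular. Then the following holds:

a. Every symmetry $f$ is a homeomorphism. For each $z\in D$, there is a unique invertible $d\times d$ matrix $A(f,z)$ such that

$$V(f(z),f(y))=A(f,z)V(z,y)\quad\forall y\in D\tag{4.1}$$

b. A symmetry is determined by $f(z)$ and $A(f,z)$ at any single point $z$. Every nonempty open subset of $D$ contains $d+1$ points such that two symmetries which agree at these points are identical. For $d=1$, any two distinct points have this property.

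c. With the topology of locally uniform convergence, $G(T)$ is a Lie group, and $\dim G(T)\le d(d+1)$.■

Working with finitely supported distributions loses no generality here. Suppose that $T$ is defined on a larger class, on which $V$ remains a strict identification function. Then eq. (4.1) gives eq. (3.3) whenever $F$ and $F^{(f)}$ belong to that class.

**Running example 1.3**: Symmetries need not be affine, even when the loss is a convex function of the error. On $\mathbb R^2$, the loss function $e^{y_1-z_1}-(y_1-z_1)-1+(z_2-y_2)^2$ elicits $(\log\mathbb E_F[e^{\underline y_1}],\mathbb E_F[\underline y_2])$. This functional commutes with $(y_1,y_2)\mapsto(y_1,y_2+ce^{y_1})$ for every $c$.■

### 4.2 Transformed power loss functions

The next theorem is the main result. Its hypothesis mentions neither a transformation nor a distance.

**Theorem 2**: Let $T$ be regular.

a. Let $d\ge2$. Then $T$ is elicitable and two-point homogeneous if and only if it is elicited by

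$$S(z,y)=\|g(z)-g(y)\|^p\tag{4.2}$$

for some $p>1$ and some homeomorphism $g$ of $D$ onto $\mathbb R^d$. The exponent $p$ is unique. The map $g$ is unique up to a similarity if $p\ne2$, and up to an affine bijection if $p=2$.

b. Let $d=1$. Then the following are equivalent: (i) $T$ is two-point homogeneous; (ii) $\dim G(T)=2$; (iii) $T$ is elicited by

$$S(z,y)=|\mathbb 1(z\ge y)-\tau|\,|g(z)-g(y)|^p\tag{4.3}$$

for some $\tau\in(0,1)$, some $p>1$ and some increasing homeomorphism $g$ of $D$ onto $\mathbb R$.■

For $p=2$, eq. (4.3) elicits the $g$-transformed expectile of [2].

### 4.3 Transformed expectations

In several dimensions, the size of the group alone identifies the transformed expectations.

**Theorem 3**: Let $d\ge2$, and let $T$ be regular and elicitable. Then the following are equivalent:

a. $\dim G(T)>d^2$.

b. $\dim G(T)=d^2+d$.

c. $T(F)=g^{-1}(\mathbb E_F[g(\underline y)])$ for some homeomorphism $g$ of $D$ onto $\mathbb R^d$.■

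Section 5.3 shows that $d^2$ cannot be lowered. Table 1 collects the results.

Table 1. Symmetries of regular elicitable functionals. Here $g$ is a homeomorphism onto $\mathbb R^d$.

| Functional elicited by | Symmetries on the scale $g$ | $\dim G(T)$ |
|---|---|---|
| Eq. (4.2), $p=2$, $d\ge2$ | All affine bijections | $d^2+d$ |
| Eq. (4.2), $p\ne2$, $d\ge2$ | All similarities | $d(d+1)/2+1$ |
| Eq. (4.3), $d=1$ | Increasing affine maps (identity component) | $2$ |
| None of the above | Not two-point homogeneous | At most $d^2$ |

## 5. Applications

### 5.1 Choosing a transformation

Fix a loss function that elicits a regular functional. By eq. (3.4) and Theorem 1, the target of the transformed loss function determines $g$ up to at most $d(d+1)$ continuous parameters.

In particular, a bijection of $D$ that equals the identity on a nonempty open set, but not everywhere, always changes the target. A modeler who stretches only the high flows of a river therefore changes the functional being predicted, whichever regular base functional is used.

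Quantiles show that regularity cannot be omitted. They commute with all increasing homeomorphisms, including those that move only a small interval. They also violate (R2), because they jump as the weights of a two-point distribution vary.

### 5.2 Expectiles of several variables

A univariate expectile is asymmetric and two-point homogeneous. Theorem 2 shows that no regular elicitable functional combines these properties when $d\ge2$. Under eq. (4.2), a distribution whose image under $g$ is symmetric about $g(z)$ always has the value $z$. An asymmetric multivariate expectile must therefore distinguish some pairs of outcomes from others, and no change of variables removes the distinction.

### 5.3 Sharpness of the threshold

Let $d\ge2$. The loss function $e^{y_1}\|z-y\|^2$ elicits the regular functional

$$T(F)=\mathbb E_F[e^{\underline y_1}\underline y]/\mathbb E_F[e^{\underline y_1}]\tag{5.1}$$

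It commutes with all affine bijections whose first coordinate is $y_1+b$. These form a group of dimension $d(d-1)+d=d^2$.

However, $T$ is not a transformed expectation. For a transformed expectation, $T((F+\delta_y)/2)$ depends on $F$ only through $T(F)$. Let $F$ put weights proportional to $e^{\mp1}$ on $\pm(1,0,\dots,0)$. Then $T(F)=0=T(\delta_0)$, but $\mathbb E_F[e^{\underline y_1}]\ne1$. Hence $T((F+\delta_y)/2)\ne T((\delta_0+\delta_y)/2)$ for $y\ne0$.

### 5.4 The role of elicitability

Identifiability alone does not suffice in Theorem 2(a). Identify $\mathbb R^4$ with the quaternions, write $r^{i}=\exp(i\log r)$, and define

$$q(r)=r^{-i}(1+j/4)r^{i}=1+jr^{2i}/4,\qquad\psi(v)=v\,q(\|v\|),\qquad\psi(0)=0\tag{5.2}$$

The map $v\mapsto\psi(v)-v$ has Lipschitz constant at most $3/4$. Thus $z\mapsto z+\mathbb E_F[\psi(\underline y-z)]$ is a contraction, and its fixed point defines a regular functional $T$.

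The linear maps $v\mapsto uvt^{1+i}$, with $\|u\|=1$ and $t>0$, form one of Kalscheuer's groups (see [23]). They commute with $\psi$ and act transitively on nonzero vectors. Since translations are also symmetries, $T$ is two-point homogeneous.

If $T$ were elicitable, Lemma B.4 with $K=\{v\mapsto uv\}$ would give $T=T_p$. Then $T(\tfrac23\delta_0+\tfrac13\delta_1)$ would be a real number $\theta\in(0,1)$, and $2\theta q(\theta)=(1-\theta)q(1-\theta)$. Real parts give $\theta=1/3$. The remaining parts then give $2^{2i}=1$, which is false. So $T$ is not elicitable.

## 6. Discussion and future outlook

In [2], the modeler chooses $g$, and the theory identifies the resulting target. Theorems 2 and 3 run in the opposite direction: a target with enough symmetry carries its own scale $g$. This gives an interpretation of transformed power losses that does not refer to any particular distribution of the data.

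The scope of the results has two limits. First, the transformations in Theorems 2 and 3 are onto $\mathbb R^d$. The logarithm on $(0,\infty)$ is of this type. A power $t^a$ with $a>0$ is not, and its transformed expectation is the restriction of the one defined by $\operatorname{sign}(t)|t|^a$ on $\mathbb R$. The boundary at zero removes part of the symmetry.

Second, regularity excludes quantiles and the spatial median, which correspond to $p=1$ in eqs. (4.3) and (4.2). We have not classified two-point homogeneous set-valued functionals. It would also be useful to know which Lie groups of dimension at most $d^2$ occur, and what remains true when auxiliary quantities such as a scale are predicted jointly.

## 7. Conclusions

The transformations that preserve a regular functional form a Lie group of dimension at most $d(d+1)$. Among regular elicitable functionals, two-point homogeneity characterizes the targets of transformed power loss functions, including $g$-transformed expectiles on the line. In dimension $d\ge2$, a group of dimension greater than $d^2$ characterizes the $g$-transformed expectations with $g$ onto $\mathbb R^d$. In both characterizations, the existence of the transformation is a conclusion.

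## Appendix A Results used in the proofs

Besides Brouwer's fixed point theorem, invariance of domain and basic Lie theory, we use the following results.

**A.1** ([24]): With locally uniform convergence, the homeomorphisms of $D$ form a second countable, metrizable topological group.

**A.2** (Gleason, Montgomery, Zippin and Yamabe; see [25]): A locally compact Hausdorff group is a Lie group if some neighborhood of the identity contains no nontrivial subgroup.

**A.3** (Tits [22]; [23, Theorems A and C]): Let a second countable Lie group act continuously, faithfully and doubly transitively on a noncompact connected manifold $X$. Then there is a homeomorphism $X\to\mathbb R^m$ under which the group becomes $\{v\mapsto hv+b:h\in H,\ b\in\mathbb R^m\}$, where $H\subseteq\mathrm{GL}_m(\mathbb R)$ is a subgroup that is transitive on nonzero vectors.

**A.4** (Montgomery [26]): If a connected Lie group acts transitively on a compact, simply connected manifold, then so does one of its compact subgroups.

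**A.5** (Richter [27]): Given a probability distribution and finitely many integrable functions, some finitely supported distribution gives these functions the same expectations.

## Appendix B Proofs

Throughout, $T$ is regular and $G=G(T)$. The stabilizer of $z$ is $G_z$, and a superscript $\circ$ denotes the identity component. We often write $fz$ for $f(z)$. Balls around points of $D$ are taken with closure in $D$.

### B.1 The group of symmetries

**Lemma B.1**: For every neighborhood $U$ of $z\in D$, the set $V(z,U)$ is a neighborhood of $0$ in $\mathbb R^d$.

**Proof**: Let $W$ be the span of $V(z,D)$. By (R1) and (R3), $V(z,y)=0$ if and only if $y=z$, so $c:=\dim W\ge1$.

Let $B\subseteq U$ be a closed ball of radius $r$ around $z$, and let $Y\subset D$ be finite. By (R1) and (R2), there is $s\in(0,1)$ such that $\|T((1-s)\delta_y+sF)-y\|\le r$ for all $y\in B$ and all $F$ supported in $Y$. The map $y\mapsto z+y-T((1-s)\delta_y+sF)$ sends $B$ into itself and so has a fixed point. At this point,

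$$(1-s)V(z,y)=-sV(z,F)$$

Taking $Y$ to be a singleton shows that the convex cone generated by $V(z,D)$ is symmetric, and hence equals $W$. We may therefore choose $Y$ so that the convex hull of $V(z,Y)$ is a neighborhood of $0$ in $W$. The display then shows that $V(z,B)$ is a neighborhood of $0$ in $W$.

It remains to prove $c=d$. Choose $y_0,\dots,y_c$ such that the $V(z,y_i)$ are the vertices of a simplex containing an open ball $Q$ of $W$ around $0$. For $w\in Q$, let $F_w$ be the distribution on these points with $V(z,F_w)=w$. Let $\Sigma$ be a sphere around $z$ with $V(z,\Sigma)\subset Q$. The homotopy

$$(s,y)\mapsto T((1-s)\delta_y+sF_{V(z,y)}),\qquad s\in[0,1],\ y\in\Sigma$$

avoids $z$, because the mixture gives $V(z,\cdot)$ the expectation $V(z,y)\ne0$. Thus the inclusion $\Sigma\to\mathbb R^d\setminus\{z\}$ is homotopic to a map that factors through $Q\setminus\{0\}$, which has the homotopy type of a $(c-1)$-sphere. The inclusion is nonzero on reduced homology in degree $d-1$. Hence $c=d$.■

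We call $y_0,\dots,y_d$ a *frame around* $z$ if the $V(z,y_i)$ are the vertices of a simplex with $0$ in its interior. By Lemma B.1, every neighborhood of $z$ contains a frame. A frame around $z$ is also a frame around all nearby $x$, and the barycentric coordinates $\lambda_i(x)$ of $0$ with respect to the $V(x,y_i)$ are continuous. Thus $x=T(\sum_i\lambda_i(x)\delta_{y_i})$, and

$$f(x)=T\Big(\sum_{i=0}^d\lambda_i(x)\delta_{f(y_i)}\Big)\quad\text{for all }f\in G\text{ and all }x\text{ near }z\tag{B.1}$$

The neighborhood does not depend on $f$.

**Proof of Theorem 1(a)**: By eq. (B.1) and (R2), both $f$ and $f^{-1}$ are continuous.

Suppose that $\sum_jc_jV(z,u_j)=0$ for finitely many real numbers $c_j$. Using a frame, choose $F$ with $V(z,F)=0$ that gives positive weight to every $u_j$. For small $\varepsilon>0$, the measure $F+\varepsilon\sum_jc_j\delta_{u_j}$ is a positive multiple of a distribution $F'$, and $T(F')=T(F)=z$. Applying eq. (3.3) to $F$ and $F'$ gives $\sum_jc_jV(fz,fu_j)=0$. So $V(z,y)\mapsto V(fz,fy)$ extends to a linear map. It is unique and invertible by Lemma B.1.■

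For a frame around $z$, we have

$$A(f,z)=[V(fz,fy_1),\dots,V(fz,fy_d)]\,[V(z,y_1),\dots,V(z,y_d)]^{-1}\tag{B.2}$$

so $A$ is jointly continuous. Uniqueness gives $A(f'f,z)=A(f',fz)A(f,z)$. In particular, $\rho_z(f):=A(f,z)$ is a continuous representation of $G_z$.

**Lemma B.2**: Let $F_N\in\mathcal F$ be supported in a common compact set $C\subset D$. If $V(x,F_N)\to0$ and $V(x',F_N)\to0$, then $x=x'$.

**Proof**: The convex hull of $\{(V(x,y),V(x',y)):y\in C\}$ is compact, so it contains $0$. Hence some $F\in\mathcal F$ satisfies $x=T(F)=x'$.■

The next lemma takes the place of the uniqueness of geodesics in the smooth theory.

**Lemma B.3**: Let $f_n\in G$. If $f_nz\to z$ and $A(f_n,z)\to I$ at one point $z$, then $f_n\to\mathrm{id}$ locally uniformly on $D$.

**Proof**: Let $\Omega$ be the set of points at which the hypothesis holds. Fix any $z_0\in D$ and a closed ball $B$ around it, and put $4m=\min_{\partial B}\|V(z_0,\cdot)\|>0$. Choose successively:

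- an open ball $B_1\subset B$ around $z_0$ such that, for $x\in B_1$, we have $\|V(x,\cdot)\|\le m$ on $B_1$ and $\|V(x,\cdot)\|\ge3m$ on $\partial B$;
- a frame $y_0,\dots,y_d\in B_1$ around $z_0$, and $\varepsilon>0$ such that $0$ lies in the convex hull of any points $w_i$ with $\|w_i-V(z_0,y_i)\|\le3\varepsilon$;
- an open neighborhood $U\subseteq B_1$ of $z_0$ such that $\|V(x,y)-V(z_0,y)\|\le\varepsilon$ for $x\in U$ and $y\in B$.

We claim that if some $z\in U$ lies in $\Omega$, then $f_nx\to x$ for every $x\in U$.

Let $C$ be the connected component of $z$ in $\{y\in B:\|V(z,y)\|\le m\}$. It is compact and contains $B_1$. For large $n$, we have $f_nz\in B_1$, and eq. (4.1) gives $\|V(f_nz,\cdot)\|\le2m$ on $f_n(C)$. The connected set $f_n(C)$ therefore misses $\partial B$ and lies in $B$.

Suppose that the claim fails at $x$. Pass to a subsequence along which $f_nx\to x'\ne x$ and the sets $f_n(C)$ converge in the Hausdorff metric. Their limit is connected and contains $z$, and by eq. (4.1) we have $\|V(z,\cdot)\|\le m$ on it. So the limit lies in $C$.

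Let $h$ be a cluster point of the restrictions $f_n|_C$ in the compact product space $B^C$. Then $h(C)\subseteq C$ and $h(x)=x'$. Limits in eqs. (4.1) and (3.3) give

$$V(z,hy)=V(z,y),\qquad T(F^{(h)})=h(T(F))$$

for $y\in C$ and for $F$ supported in $C$ with $T(F)\in C$.

Put $F_{i,N}=N^{-1}\sum_{l=0}^{N-1}\delta_{h^l(y_i)}$. Then $V(z,F_{i,N})=V(z,y_i)$, so $V(x,F_{i,N})$ is within $3\varepsilon$ of $V(z_0,y_i)$. Hence some mixture $F_N$ of $F_{0,N},\dots,F_{d,N}$ satisfies $V(x,F_N)=0$. It follows that $T(F_N^{(h)})=x'$. The sums defining $F_N$ and $F_N^{(h)}$ differ only in their first and last terms, so

$$\|V(x',F_N)\|\le(2/N)\max_C\|V(x',\cdot)\|\to0$$

Lemma B.2 gives $x'=x$. This contradiction proves the claim.

By eqs. (B.1) and (B.2), applied to frames inside $U$, pointwise convergence on $U$ implies locally uniform convergence on $U$ and $U\subseteq\Omega$. As $z_0$ was arbitrary, $\Omega$ is open and closed. Hence $\Omega=D$, and the convergence is locally uniform.■

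**Proof of Theorem 1(b)**: If $f$ and $f'$ have the same value and matrix at $z$, apply Lemma B.3 to the constant sequence $f^{-1}f'$ to obtain $f=f'$. If $f$ and $f'$ agree on a frame around $z$, then they have the same value and matrix at $z$, by eqs. (B.1) and (B.2).

For $d=1$, the function $V(z,\cdot)$ vanishes only at $z$ and takes both signs. Thus any two distinct points form a frame around each point between them.■

**Proof of Theorem 1(c)**: Fix $z$. The map

$$\Theta:G\to D\times\mathrm{GL}_d(\mathbb R),\qquad\Theta(f)=(fz,A(f,z))$$

is continuous and injective.

*Step 1: $G$ is locally compact.* It suffices to show that if $\Theta(f_n)\to(z',A')\in D\times\mathrm{GL}_d(\mathbb R)$, then a subsequence of $(f_n)$ converges in $G$.

Take a closed ball $B'$ around $z'$. For large $n$, $\|V(f_nz,\cdot)\|$ is bounded away from $0$ on $\partial B'$. By eq. (4.1) and connectedness, a sufficiently small ball $B$ around $z$ satisfies $f_n(B)\subseteq B'$ for all large $n$. Choose a frame $(y_i)$ in $B$ around $z$, and pass to a subsequence with $f_ny_i\to y_i'$. By eq. (B.1), $f_n$ converges uniformly near $z$ to a continuous map $\varphi$, with $\varphi(z)=z'$.

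Since $V(z',y_i')=A'V(z,y_i)$, the $y_i'$ form a frame around $z'$. So, for large $n$ and all $x$ in a fixed neighborhood of $z'$, the points $f_ny_i$ form a frame around $x$, with barycentric coordinates $\mu_{i,n}(x)$ that converge uniformly. Hence $f_n^{-1}(x)=T(\sum_i\mu_{i,n}(x)\delta_{y_i})$ converges uniformly near $z'$ to a continuous map $\chi$. In the limit, $\chi\varphi=\mathrm{id}$ near $z$ and $\varphi\chi=\mathrm{id}$ near $z'$.

Consequently, as $m,n\to\infty$, we have $f_m^{-1}f_n\to\mathrm{id}$ near $z$ and $f_mf_n^{-1}\to\mathrm{id}$ near $z'$. By eq. (B.2) and Lemma B.3, both limits hold locally uniformly on $D$. Let $C\subset D$ be compact, with a compact neighborhood $C'\subset D$. For a fixed large $m$ and all large $n$,

$$f_n(C)\subseteq f_m(C'),\qquad f_n^{-1}(C)\subseteq f_m^{-1}(C')$$

Cover $D$ by countably many neighborhoods on which eq. (B.1) holds. Along a diagonal subsequence, $f_n$ and $f_n^{-1}$ converge in $D$ at all the corresponding frame points, and so converge locally uniformly. The limits are mutually inverse, and they are symmetries by (R2).

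*Step 2: $G$ has no small subgroups.* Fix a closed ball $B$ around $z$. By (R3) and Carathéodory's theorem, every $F$ has the same value of $T$ as some distribution on at most $d+1$ of its atoms. By (R1) and (R2), there is therefore a closed ball $B_0$ around $z$ such that $T(F)\in B$ for all $F$ supported in $B_0$. Consider the neighborhood of the identity

$$\mathcal U=\{f\in G:fz\in B_0,\ \|A(f,x)-I\|\le1/2\ \ \forall x\in B\}$$

Suppose that all powers of $f$ lie in $\mathcal U$, and put $F_N=N^{-1}\sum_{l=0}^{N-1}\delta_{f^lz}$. Along a subsequence, $T(F_N)\to x\in B$, and then $T(F_N^{(f)})\to fx$. By uniform continuity of $V$ on compact sets, $V(x,F_N)\to0$ and $V(fx,F_N^{(f)})\to0$. The latter expectation differs from $V(fx,F_N)$ by $O(1/N)$. Lemma B.2 gives $fx=x$.

All powers of $M=A(f,x)$ are now within $1/2$ of $I$. The identity $M^{2n}-I=2(M^n-I)+(M^n-I)^2$ gives $\|M^{2n}-I\|\ge\frac32\|M^n-I\|$. This forces $M=I$, and $f=\mathrm{id}$ by part (b).

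*Step 3.* By A.1 and A.2, $G$ is a second countable Lie group. Invariance of domain, applied to $\Theta$, gives $\dim G\le d+d^2$.■

Three consequences will be used below. The group $G$ is closed in the homeomorphism group, by (R2). Each $\rho_z$ is injective. Finally, an orbit of a Lie subgroup of $G$ is a manifold mapped continuously and injectively into $D$. Its dimension is thus at most $d$, and it is open if its dimension equals $d$.

### B.2 Two-point homogeneous functionals

**Lemma B.4**: Let $d\ge2$, and let $T$ be regular and elicitable on $\mathbb R^d$. Suppose that $G$ contains all translations and a group $H\subseteq\mathrm{GL}_d(\mathbb R)$ that is transitive on nonzero vectors. Suppose also that $H$ contains a compact group $K$ of orthogonal matrices that is transitive on the unit sphere. Then $T=T_p$ for some $p>1$. If $p\ne2$, all elements of $H$ are similarities.

**Proof**: Put $\psi=V(0,\cdot)$ and $\rho=\rho_0$. Then $T(F)=z$ if and only if $\mathbb E_F[\psi(\underline y-z)]=0$, and

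$$\psi(hv)=\rho(h)\psi(v)\quad\forall h\in H\tag{B.3}$$

The representation $\rho$ of $H$ is irreducible. Indeed, by Lemma B.1 a nonzero invariant subspace contains some $\psi(v)$ with $v\ne0$. It then contains all values of $\psi$, and so equals $\mathbb R^d$.

Below, derivatives of $\psi$ are taken in the sense of distributions. Test functions $\phi$ are smooth and compactly supported, and $\langle\cdot,\phi\rangle$ denotes the pairing with $\phi$.

*Step 1: If $L\psi:=\sum_{j,l}c_{jl}\partial_j\psi_l$ equals $b^{\mathrm T}\psi$, with constant $c_{jl}$ and $b$, then $b=0$.*

Let $\mathcal E$ be the space of continuous maps $\mathbb R^d\setminus\{0\}\to\mathbb R^d$ that satisfy eq. (B.3). Such a map is determined by one value, so $\mathcal E$ is finite-dimensional. For $\lambda>0$, the map $\psi^\lambda(v)=\psi(\lambda v)$ is a nonzero element of $\mathcal E$, and $b^{\mathrm T}\psi^\lambda=\lambda^{-1}L\psi^\lambda$.

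Normalize $\psi^\lambda$ in some norm on $\mathcal E$, and let $\lambda\to\infty$ along a sequence on which the normalized maps converge to some $\chi\ne0$. The convergence is locally uniform on $\mathbb R^d\setminus\{0\}$, so the identity yields $b^{\mathrm T}\chi=0$. The values of $\chi$ span a nonzero invariant subspace. Hence $b=0$.

*Step 2: There is a matrix $M_0\ne0$ such that $M_0\psi$ is a gradient.*

Let $S$ elicit $T$, and let $\eta$ be a smooth, compactly supported probability density. Since translations are symmetries, $\tilde S(z,y)=\int S(z+u,y+u)\eta(u)\,\mathrm du$ also elicits $T$. For a test function $\phi$, define

$$\Phi_\phi(z)=\int\tilde S(z,y)\phi(y)\,\mathrm dy=\iint S(a,b)\,\eta(a-z)\,\phi(b-a+z)\,\mathrm da\,\mathrm db$$

$$\Psi_\phi(z)=\int\psi(y-z)\phi(y)\,\mathrm dy=\int\psi(v)\phi(v+z)\,\mathrm dv$$

Both functions are smooth. Call $\phi$ *balanced at* $z$ if $\phi\ge0$ and $\Psi_\phi(z)=0$. If such a $\phi$ is nonzero, then $z$ is the unique minimizer of $\Phi_\phi$. To compare $z$ with another point $z'$, apply A.5 to $\psi(\cdot-z)$ and $\tilde S(z',\cdot)-\tilde S(z,\cdot)$.

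The set $\{\Psi_\phi(z):\phi\ge0\}$ is a convex cone. It is dense in $\mathbb R^d$ by Lemma B.1, and so equals $\mathbb R^d$. It follows that every $\phi$ with $\Psi_\phi(z)=0$ is a difference of two balanced functions. Indeed, choose test functions $\phi_1\ge|\phi|$ and $\phi_2\ge0$ with $\Psi_{\phi_1+\phi_2}(z)=0$, and write $\phi=(\phi+\phi_1+\phi_2)-(\phi_1+\phi_2)$.

Thus $\Psi_\phi(z)=0$ implies $\nabla\Phi_\phi(z)=0$. By linearity in $\phi$, we obtain a form of Osband's principle:

$$\nabla\Phi_\phi(z)=M(z)\Psi_\phi(z)\quad\text{for all }\phi\text{ and }z$$

The matrix $M(z)$ is smooth in $z$, as one sees by choosing $d$ test functions for which the $\Psi_\phi(z)$ form a basis. It is not identically zero, by strict consistency. After translating $\eta$, we may assume $M_0:=M(0)\ne0$. Put $\omega=M_0\psi$. Differentiation at $0$ gives

$$\partial_j\partial_i\Phi_\phi(0)=\big(\partial_jM(0)\langle\psi,\phi\rangle\big)_i-\langle\partial_j\omega_i,\phi\rangle\tag{B.4}$$

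The left side is symmetric in $i$ and $j$. So $\partial_j\omega_i-\partial_i\omega_j$ is a linear combination of the components of $\psi$, and it vanishes by Step 1. As $\omega$ is continuous on $\mathbb R^d$, we have $\omega=\nabla P$ for a continuously differentiable $P$.

*Step 3: The function $\bar P(v)=\int_KP(kv)\,\mathrm dk$ is not constant.* Here $\mathrm dk$ is the Haar probability measure.

Let $\phi$ be balanced at $0$. The Hessian of $\Phi_\phi$ at $0$ is positive semidefinite. By eq. (B.4), the matrix $J_\phi=(\langle\partial_j\omega_i,\phi\rangle)_{i,j}$ is negative semidefinite, and its trace is $\langle\Delta P,\phi\rangle$. By eq. (B.3), each $\phi\circ k^{-1}$ is also balanced at $0$.

If $\bar P$ were constant, then

$$0=\langle\Delta\bar P,\phi\rangle=\int_K\operatorname{tr}J_{\phi\circ k^{-1}}\,\mathrm dk$$

The integrand is continuous and nonpositive, so $\operatorname{tr}J_\phi=0$ and $J_\phi=0$. Taking differences, $J_\phi=0$ whenever $\langle\psi,\phi\rangle=0$. Each $\partial_j\omega_i$ would then be a linear combination of the components of $\psi$, and would vanish by Step 1. Hence $\omega\equiv\omega(0)=0$. This contradicts $M_0\ne0$ and Lemma B.1.

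*Step 4: The form of $\psi$.*

The function $\bar P$ is radial. With $\bar M=\int_Kk^{\mathrm T}M_0\rho(k)\,\mathrm dk$, we therefore have

$$\bar M\psi(v)=\nabla\bar P(v)=w(\|v\|)v,\qquad v\ne0$$

for a continuous function $w$ that is not identically zero. The range of $\bar M$ contains a sphere around $0$, so $\bar M$ is invertible. Then $w$ has no zeros. Replacing $V$ by $\pm\bar MV$, and $\rho$ accordingly, we may assume that $\psi(v)=w(\|v\|)v$ with $w>0$.

By eq. (B.3), every nonzero vector is an eigenvector of $h^{-1}\rho(h)$. This matrix is thus a scalar $c(h)$, and

$$w(\|hv\|)=c(h)\,w(\|v\|)\quad\forall h\in H,\ v\ne0$$

Suppose that some $h$ is not a similarity. On each sphere around $0$, the ratio $\|hv\|/\|v\|$ fills the same interval $[a,b]$, with $a<b$. Then $w$ is constant on $[ar,br]$ for every $r>0$. So $w$ is constant, and $T=T_2$.

Otherwise, all elements of $H$ are similarities, and by transitivity their scale factors fill $(0,\infty)$. Then $w(sr)w(1)=w(s)w(r)$, so $w(r)=w(1)r^{p-2}$ for some real $p$. Continuity of $\psi$ at $0$ gives $p>1$, and eq. (3.1) gives $T=T_p$.■

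**Proof of Theorem 2(a)**: Sufficiency of eq. (4.2) follows from Running example 1.2.

Conversely, let $T$ be elicitable and two-point homogeneous. By Theorem 1 and A.3, after a homeomorphic change of variables we may assume that $D=\mathbb R^d$ and that $G$ is generated by the translations and a linear group $H$ that is transitive on nonzero vectors. The group $H$ is closed, because $G$ is. Since $\mathbb R^d\setminus\{0\}$ is connected, $H^\circ$ is also transitive on it.

Next, $H^\circ$ has a compact subgroup $K$ that is transitive on the rays from $0$. For $d\ge3$, this is A.4. For $d=2$, the Lie algebra of $H$ either contains $\mathfrak{sl}_2(\mathbb R)$ or is solvable. In the solvable case, Lie's theorem gives an invariant complex line, which is not real because of transitivity. In a suitable basis, $H^\circ$ is then the group of multiplications by nonzero complex numbers. In either case, $H^\circ$ contains a conjugate of the rotation group.

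A linear change of variables makes $K$ orthogonal. Lemma B.4 now gives $T=T_p$ in the new variables, which is eq. (4.2).

For uniqueness, suppose $T_p^g=T_{p'}^{g'}$. The homeomorphism $f=g'\circ g^{-1}$ satisfies $f(T_p(F))=T_{p'}(F^{(f)})$. By eq. (3.1), for $0<t<1$,

$$T_p((1-t)\delta_x+t\delta_y)=(1-\theta)x+\theta y,\qquad\frac{\theta}{1-\theta}=\Big(\frac t{1-t}\Big)^{1/(p-1)}$$

Taking $t=1/2$ shows that $f$ preserves midpoints, so $f$ is affine. Any other $t$ then gives $p=p'$. If $p\ne2$, Lemma B.4, applied to the group of all linear symmetries of $T_p$, shows that $f$ is a similarity. In particular, $G(T_p)$ is the similarity group for $p\ne2$ and the affine group for $p=2$.■

**Proof of Theorem 2(b)**: Under (iii), the increasing affine maps of the scale $g$ are symmetries. This gives (i).

Under (i), an orbit of $G$ in $D\times D$ has nonempty interior. Since $G$ is second countable, Baire's theorem and invariance of domain give $\dim G\ge2$. Theorem 1 then gives (ii).

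Assume (ii). Stabilizers embed in $\mathrm{GL}_1(\mathbb R)$, so all orbits of $G^\circ$ are open, and $G^\circ$ is transitive. It is not abelian, since a faithful transitive action of an abelian group has trivial stabilizers. Hence $G^\circ$ is isomorphic to the group of increasing affine maps, which is the only connected nonabelian Lie group of dimension two.

A stabilizer in $G^\circ$ is one-dimensional. It is connected because $D$ is simply connected, and it is not normal because the action is faithful. It is therefore conjugate to the subgroup of dilations. This gives a homeomorphism $g:D\to\mathbb R$ under which $G^\circ$ acts by the increasing affine maps. Replacing $g$ by $-g$ if necessary, we may take $g$ increasing.

On the scale $g$, put $\psi=V(0,\cdot)$. Then $T$ is identified by $\psi(y-z)$, and $\psi(sv)=\rho_0(s)\psi(v)$ for $s>0$. The character $\rho_0$ is continuous, so $\rho_0(s)=s^{p-1}$, and $p>1$ by continuity of $\psi$ at $0$. By Lemma B.1, $\psi(1)$ and $\psi(-1)$ have opposite signs. Up to a constant factor, $\psi(v)$ thus equals $\tau v^{p-1}$ for $v>0$ and $-(1-\tau)|v|^{p-1}$ for $v\le0$. This is the first-order condition for eq. (4.3), which proves (iii).■

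### B.3 The gap in dimension

The following fact from linear Lie theory is classical (compare [21]). We include a short proof.

**Lemma B.5**: Let $d\ge2$, and let $\Gamma$ be a connected Lie subgroup of $\mathrm{GL}_d(\mathbb R)$ with $\dim\Gamma>d^2-d$. Then either $\Gamma$ is transitive on nonzero vectors, or its Lie algebra consists of all matrices preserving a certain line or hyperplane. In the second case, $\dim\Gamma=d^2-d+1$.

**Proof**: The matrices that preserve a subspace of dimension $k$, with $0<k<d$, form a space of dimension $d^2-k(d-k)\le d^2-d+1$. Equality holds only for $k=1$ and $k=d-1$. This settles the reducible case.

Let $\Gamma$ be irreducible, and suppose that the orbit of some $u\ne0$ is not open. Then there is $\xi\ne0$ with $\operatorname{tr}(Xu\xi^{\mathrm T})=0$ for all $X$ in the Lie algebra. The same holds with $\gamma u\xi^{\mathrm T}\gamma^{-1}$ in place of $u\xi^{\mathrm T}$, for any $\gamma\in\Gamma$. Choose $d$ elements $\gamma$ for which the vectors $\gamma u$ form a basis. The resulting matrices are linearly independent, so $\dim\Gamma\le d^2-d$, a contradiction. Hence all orbits in the connected set $\mathbb R^d\setminus\{0\}$ are open, and $\Gamma$ is transitive.■

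**Proof of Theorem 3**: Under (c), $G$ is conjugate to the affine group. So (c) implies (b), and (b) implies (a).

Assume (a). For every $z$, the group $\Gamma_z=\rho_z(G_z^\circ)$ has dimension $\dim G_z\ge\dim G-d>d^2-d$, so Lemma B.5 applies to it.

*Step 1: The transitive case.* If $T$ is two-point homogeneous, then (c) follows from Theorem 2(a), because the similarity group has dimension $d(d+1)/2+1\le d^2$.

Suppose that some $\Gamma_z$ is transitive on nonzero vectors. An element of $G_z^\circ$ that fixes $y\ne z$ also fixes the vector $V(z,y)\ne0$. So every orbit of $G_z^\circ$ in $D\setminus\{z\}$ has dimension at least $d$, and is open. As $D\setminus\{z\}$ is connected, $G_z$ is transitive on it. Moreover, $G$ does not fix $z$, since $\dim G_z\le d^2<\dim G$. Hence $T$ is two-point homogeneous.

We may therefore assume that every $\Gamma_z$ is of the second type in Lemma B.5. All orbits of $G^\circ$ then have dimension at least $(d^2+1)-(d^2-d+1)=d$, so $G^\circ$ is transitive. We give $D$ the real analytic structure of a homogeneous space of $G^\circ$.

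Let $\mathfrak g$ and $\mathfrak h_x$ be the Lie algebras of $G$ and $G_x$. Fix $z$, and put $\mathfrak h=\mathfrak h_z$. Since $\Gamma_z$ contains the positive scalars and $\rho_z$ is injective, there is a central element $Z$ of $\mathfrak h$ such that $a_t=\exp(tZ)$ satisfies

$$V(z,a_tx)=e^{-t}V(z,x)\quad\forall x\in D,\ t\in\mathbb R\tag{B.5}$$

*Step 2: The generalized null space $\mathfrak g_0$ of $\operatorname{ad}Z$ equals $\mathfrak h$.*

First, $a_tx\to z$ as $t\to\infty$, for every $x$. To see this, join $z$ to $x$ by a path. By eq. (B.5), its image under $a_t$ eventually misses any given small sphere around $z$, and so lies inside that sphere.

Thus $z$ is the only common fixed point of the $a_t$, and $\mathfrak h_x=\mathfrak h$ only for $x=z$. By transitivity, the map $\iota(x)=\mathfrak h_x$ from $D$ to the Grassmannian of $\mathfrak g$ is injective. It is analytic and equivariant, so it has constant rank and is an immersion. Choose a relatively compact open neighborhood $U$ of $z$ in $D$ such that $\iota(U)$ is an embedded analytic submanifold.

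The space $\mathfrak g_0$ is a subalgebra that contains $\mathfrak h$. Suppose that $X\in\mathfrak g_0\setminus\mathfrak h$, and take $x=\exp(sX)z\ne z$ with $s$ small. Then $\mathfrak h_x\subseteq\mathfrak g_0$. Since $\operatorname{ad}Z$ is nilpotent on $\mathfrak g_0$, the subspace $\iota(a_tx)=e^{t\operatorname{ad}Z}\mathfrak h_x$ has Plücker coordinates that are polynomials in $t$. Hence the curve $u\mapsto\iota(a_{1/u}x)$ extends analytically across $u=0$, where its value is $\iota(z)$.

For small $u>0$, this curve lies in $\iota(U)$. The analytic equations that define $\iota(U)$ near $\iota(z)$ then hold along the curve for small $u<0$ as well. By injectivity of $\iota$, we have $a_tx\in U$ for all sufficiently negative $t$. But $V(z,\cdot)$ is bounded on $U$, which contradicts eq. (B.5). Hence $\mathfrak g_0=\mathfrak h$.

*Step 3: Construction of linear coordinates.*

Let $\mathfrak m$ be the image of $(\operatorname{ad}Z)^{\dim\mathfrak g}$. By Step 2, $\mathfrak g=\mathfrak h\oplus\mathfrak m$, with $\dim\mathfrak m=d$ and with $\operatorname{ad}Z$ invertible on $\mathfrak m$. Since $Z$ is central in $\mathfrak h$, the adjoint action gives a representation $\sigma$ of $\mathfrak h$ on $\mathfrak m$. Its kernel is an ideal of $\mathfrak g$ contained in $\mathfrak h$. Such an ideal lies in every $\mathfrak h_x$, and so is zero. Thus $\dim\sigma(\mathfrak h)=d^2-d+1$.

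The map $\sigma(Z)$ is a scalar. Otherwise, some $v$ and $v'=\sigma(Z)v$ would be linearly independent. Every matrix $Y$ commuting with $\sigma(Z)$ would satisfy the $d$ independent conditions $Yv'=\sigma(Z)Yv$, giving $\dim\sigma(\mathfrak h)\le d^2-d$.

So $\sigma(Z)=\alpha I$ with $\alpha\ne0$. On $[\mathfrak m,\mathfrak m]$, $\operatorname{ad}Z$ acts by $2\alpha$, which is not one of its eigenvalues. Therefore $\mathfrak m$ is an abelian ideal.

The orbit of $z$ under the normal subgroup $\exp\mathfrak m$ of $G^\circ$ is open. All other orbits of this subgroup are translates of it, so there is only one. Thus $X\mapsto\exp(X)z$ is a surjective local homeomorphism $\mathfrak m\to D$. Its fibers are the cosets of the discrete group $\{X:\exp(X)z=z\}$. This group is invariant under multiplication by $e^{\alpha t}$ for all $t$, so it is trivial.

We obtain a homeomorphism $g:D\to\mathfrak m\cong\mathbb R^d$. On the scale $g$, all translations are symmetries, and $G_z^\circ$ acts as a linear group with Lie algebra $\sigma(\mathfrak h)$. If this linear group is transitive on nonzero vectors, then $T$ is two-point homogeneous and Step 1 applies. Otherwise, by Lemma B.5, it contains all upper triangular matrices with positive diagonal, in a suitable basis.

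*Step 4: Identification of the mean.* This argument follows the idea of [15].

By (R2), $T$ commutes with limits of these matrices, and in particular with the coordinate projections. So the $i$th coordinate of $T(F)$ is a function $t_i(\underline y_i)$ of the distribution of $\underline y_i$ alone. The shears $y_1\mapsto y_1+cy_j$, with $j>1$, give

$$t_1(\underline y_1+c\underline y_j)=t_1(\underline y_1)+c\,t_j(\underline y_j)$$

Taking $\underline y_1=0$ and $c=1$ shows that $t_j=t_1$. Hence $t_1$ is linear on finitely valued random variables. Its value on the indicator of an event is an additive, continuous function of the probability of the event, and it equals $1$ at probability $1$. That value is therefore the probability itself. So $T$ is the mean on the scale $g$, which proves (c).■
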